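# Counting Misleading Dates: An Elementary Analysis of Bundle-Based Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly chooses a subset of a finite set of tools and observes the values of only those tools. Value profiles are i.i.d. with finite support, and no two subsets have the same expected reward. The main result of Francetich (2014) gives long-run guarantees for two heuristics in this problem. I give a short proof that uses two telescoping sums and the Borel–Cantelli lemmas, and invokes neither a law of large numbers nor Bayesian consistency. The guarantees for the simple bundle-based heuristic are proved as stated. Those for simulated annealing are false as printed. They hold if revision dates satisfy a growth condition and if the search for the best bundle includes discarded tools. The proof covers every instance in which the printed assertions are true, and I show that they fail in all others.

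**Keywords:** Multi-armed bandits, prior-free heuristics, adaptive sampling

**JEL Classification Numbers:** D81, D83

## 1 Introduction

### 1.1 Overview

A decision maker who learns from experience also chooses which experience to have. In the model of Francetich (2014), henceforth F, she carries a bundle of tools, records how it and its subsets perform, and revises her choice at preset dates. Her sample sizes depend on her earlier observations, and any analysis of her long-run behavior must deal with this dependence.

The strongest result on heuristics in F is Proposition 8, which I take to be its main theorem. It concerns two rules. The *simple* heuristic keeps the subset of the current bundle with the best record. The *simulated-annealing* heuristic does the same, except that it occasionally tries a random bundle. The proposition makes three assertions:

1. Both rules find the optimal bundle, in the long run, with probability tending to one as the initial trial period grows.
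2. Both spend a vanishing fraction of time on bundles that have a better subset.
3. Simulated annealing almost surely carries the optimal bundle with limiting frequency one.

F's proof is one sentence. It refers to the strong law of large numbers and to an unspecified variation on a likelihood-ratio proof of posterior consistency. A completion along standard lines would show that the adaptively selected observations are still i.i.d., apply the strong law to them, and derive a bound that holds at all dates after the trial period. It would then apply a second strong law to the random experiments.

I count mistakes instead. Call a date *misleading* if some subset of the bundle then carried has an inaccurate record. One telescoping sum shows that, under any strategy, the expected number of misleading dates after the trial period is finite and exponentially small in the length of that period. So with high probability there are none, and with probability one there is a last one. These two facts account for all the learning in the theorem. A second telescoping sum controls the time spent on experiments.

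The assertions about simulated annealing need two corrections. First, F allows arbitrary revision dates, but experiments take up a non-vanishing share of time if these dates spread out too quickly. I give the exact condition on the dates, which F's evenly spaced simulations satisfy. Second, the printed rule searches only among subsets of the current bundle, so a good tool lost in one experiment stays lost until another experiment. Outside two degenerate cases, this defeats assertions 1 and 3 for that rule. Searching among all bundles restores them. I treat both versions of the rule.

### 1.2 Related literature

The model, the heuristics and the criteria are F's. Francetich and Kreps (2014, 2020) develop this program further. I have not compared the full texts of those papers, and claim no priority over them for the corrections.

Combining sparse forced sampling with play of the empirical leader goes back to Robbins (1952), whose analysis rests on the strong law. Auer, Cesa-Bianchi and Fischer (2002) study random exploration with probability of order $1/t$. Shin, Ramdas and Rinaldo (2019) treat the consistency of adaptively sampled means in general.

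The ingredients of the proof are classical. Hsu and Robbins (1947) showed that the expected number of large errors of a sample mean is finite under finite variance. Exponential moments are used as in Chernoff (1952). Closest to Lemma 1 below is the analysis of Combes and Proutiere (2014), who bound the expected number of rounds with poor estimates, using a concentration inequality at stopping times. I obtain such a count directly, by summing one-period changes in an expectation. That device is also standard. Rosenberg, Solan and Vieille (2010) use it to bound the experimentation of an optimizing Bayesian. In Lemma 2, treating one large term separately from pairs of terms is in the spirit of Erdős (1949), and the limiting step is the usual proof of Kronecker's lemma for nonnegative series.

The contribution here is the reduction of F's theorem to two short computations, together with the determination of its exact scope.

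### 1.3 Outline of the paper

Section 2 sets up the problem and Section 3 defines the heuristics. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs, beginning with the complete proof of the main result.

## 2 Problem Formulation

Let $X$ be a non-empty finite set of tools, and let $Z:=2^X$ be the set of bundles. Value profiles $v_0,v_1,\dots$ are i.i.d. with distribution $\mu^{\mathcal T}$ on a finite set $V=\times_{x\in X}V_x$, where $0\in V_x\subseteq\mathbb R_+$. In period $t$ the decision maker chooses $a_t\in Z$, possibly at random, before $v_t$ is drawn. She then observes the coordinates of $v_t$ in $a_t$ and earns $\rho(a_t,v_t)$, where

$$\rho(a,v):=W(\nu(a,v))-\sum_{x\in a}c_x .$$

Here $c_x>0$ is the cost of tool $x$, and $\nu(a,v)$ is $v$ with the coordinates outside $a$ set to zero. She can therefore compute $\rho(a,v_t)$ for every $a\subseteq a_t$. The function $W:V\to\mathbb R$ is arbitrary unless stated otherwise.

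Write $r(a):=E[\rho(a,v_0)]$. As in F, distinct bundles have distinct values of $r$. The maximizer of $r$ is the *objectively optimal* bundle, $a^{\mathcal T}$.

## 3 Some Heuristics

A *schedule* is a deterministic sequence of integers $1\le T_1<T_2<\cdots$. The decision maker carries $X_0:=X$ for $0\le t\le T_1$. At the end of period $T_m$ she makes revision $m$, selecting the bundle $X_m$ to be carried for $T_m<t\le T_{m+1}$.

The *record* of bundle $a$ is its average reward over the periods in which that reward was observable:

$$\hat r_t(a):=\frac{\sum_{\tau=0}^t I(a\subseteq a_\tau)\,\rho(a,v_\tau)}{\sum_{\tau=0}^t I(a\subseteq a_\tau)} .$$

In F's notation, this is $V_t^{\mathcal B}(a)-\sum_{x\in a}c_x$. Ties between records may be broken by any rule.

**Simple heuristic.** *The bundle $X_m$ maximizes $\hat r_{T_m}$ among the subsets of $X_{m-1}$.*

**Simulated-annealing heuristic.** *Fix $p\in(0,1]$. With probability $p/m$, revision $m$ is an* experiment*, and $X_m$ is drawn uniformly from the non-empty bundles. These randomizations are independent of one another and of the values. If revision $m$ is not an experiment, $X_m$ maximizes $\hat r_{T_m}$ among*

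- *the subsets of $X_{m-1}$, in the* **local** *version;*
- *all bundles, in the* **global** *version.*

The local version is the one printed in F. Each non-empty bundle is drawn at revision $m$ with probability $p\beta/m$, where $\beta:=1/(2^{\#X}-1)$. (F prints $2^{\#X-1}$ for this denominator, but specifies that the probabilities total $p/m$.)

Two more of F's rules are covered by the same argument.

**Incremental-contribution heuristic.** *Start from $a=X_{m-1}$. While $\hat r_{T_m}(a)-\hat r_{T_m}(a\setminus\{x\})$ is negative for some $x\in a$, remove from $a$ a tool that minimizes it. What remains is $X_m$.*

**Regret-matching heuristic.** *Draw $X_m$ from the subsets $a$ of $X_{m-1}$, with probabilities proportional to the regrets $\max\{\hat r_{T_m}(a)-\hat r_{T_m}(X_{m-1}),0\}$. If all regrets are zero, keep $X_{m-1}$.*

## 4 Evaluating Heuristics: Formal Criteria

Let $f_T(a):=\frac1T\sum_{t=0}^T I(a_t=a)$ be the frequency of bundle $a$.

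**Definition 1.** A family of heuristics indexed by $T_1$ is **asymptotically accurate** if $P\big(\lim_T f_T(a^{\mathcal T})=1\big)\to1$ as $T_1\to\infty$.

**Definition 2.** A bundle $a$ is **internally stable** if $r(a)\ge r(b)$ for all $b\subseteq a$. A heuristic satisfies the **no-better-subsets** criterion if $f_T(a)\to0$ almost surely for every $a$ that is not internally stable.

These are F's criteria. The next definition supplies the condition on revision dates. Write $L_m:=T_{m+1}-T_m$.

**Definition 3.** A schedule is **regular** if, for every $\varepsilon>0$,

$$\sum_{m:\;L_m>\varepsilon T_{m+1}}\frac1m<\infty .$$

Any schedule with $T_{m+1}/T_m\to1$ is regular, because each such sum has finitely many terms. The schedule $T_m=2^m$ is not regular.

**Proposition 1 (main result).**

*(a) With arbitrary schedules, the simple heuristic is asymptotically accurate and satisfies the no-better-subsets criterion. Indeed, there are $C<\infty$ and $q<1$, independent of the schedule, such that*
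$$P\big(X_m=a^{\mathcal T}\text{ for all }m\ge1\big)\ge1-Cq^{T_1}.$$

*(b) With a regular schedule, both versions of simulated annealing satisfy the no-better-subsets criterion.*

*(c) With a regular schedule, the global version has $f_T(a^{\mathcal T})\to1$ almost surely. With regular schedules it is therefore asymptotically accurate.*

*(d) Part (c) also holds for the local version if $a^{\mathcal T}=\emptyset$. If $\#X=1$ and $a^{\mathcal T}=X$, it holds for both versions and arbitrary schedules.*

The following example shows the difficulty with the local version.

**Example 1.** Let $X=\{x,y\}$ and $W=\max$. Values are constant, $v_x=2$ and $v_y=0$, and costs are $c_x=1$ and $c_y=2$. The bundles $\{x\},\emptyset,X,\{y\}$ earn $1,0,-1,-2$, and all records are exact. If an experiment at revision $m$ draws $\{y\}$, the local version goes without $x$ until another experiment occurs. With probability at least $1/2$, none occurs through revision $2m$.

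None of the restrictions in Proposition 1 can be removed.

**Proposition 2.**

*(a) If the schedule is not regular, then under either version of simulated annealing, $\limsup_T f_T(b)>0$ almost surely for every non-empty bundle $b$.*

*(b) If $\#X\ge2$ and $a^{\mathcal T}\ne\emptyset$, then under the local version and any schedule, $\liminf_T f_T(a^{\mathcal T})\le2/3$ almost surely.*

Set aside the trivial case in which $\#X=1$ and $a^{\mathcal T}=X$, where all the assertions hold. The two propositions then give the following classification.

| Assertion about simulated annealing | Holds if and only if |
|---|---|
| No better subsets, either version | the schedule is regular, or every bundle is internally stable (so the criterion is vacuous) |
| $f_T(a^{\mathcal T})\to1$ a.s., global version | the schedule is regular |
| $f_T(a^{\mathcal T})\to1$ a.s., local version | the schedule is regular and $a^{\mathcal T}=\emptyset$ |

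In the last two rows, convergence has probability zero when the condition fails. Hence asymptotic accuracy holds exactly when the condition holds for all large $T_1$. Proposition 1 thus covers every non-vacuous instance in which F's Proposition 8 is true.

The count of misleading dates also yields F's Proposition 7, the first half of F's Proposition 9, and F's Proposition 4.

**Proposition 3.** *With any schedule, regret matching satisfies the no-better-subsets criterion. So does the incremental-contribution heuristic, if $W$ is submodular.*

The second half of F's Proposition 9 says that regret matching gives $a^{\mathcal T}$ a positive limiting frequency with probability tending to one as $T_1\to\infty$. This is false. In Example 1, whatever $T_1$ is, the first revision moves permanently to $\emptyset$ with probability $1/3$.

**Proposition 4.** *Let $\pi$ be a finitely supported prior over distributions $\mu$ on $V$, with ties allowed. Let $w^*_\alpha(\pi)$ be the supremum over strategies of $(1-\alpha)E^\pi\sum_t\alpha^t\rho(a_t,v_t)$. Then*
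$$\lim_{\alpha\uparrow1}w^*_\alpha(\pi)=\sum_\mu\pi(\mu)\max_{a\in Z}E^\mu[\rho(a,v_0)].$$

F writes this limit as the full-information reward under the true distribution. Since $w_\alpha^*(\pi)$ is an expectation under $\pi$, that reward must be averaged over $\pi$, as it is here.

## 5 Conclusion

The guarantees above rest on one fact that holds for every strategy: the records of the subsets currently carried are misleading only finitely often. The heuristics differ in what they do with accurate records. Comparing subsets of the current bundle gives internal stability. Comparing all bundles, and experimenting on a regular schedule, gives optimality in frequency.

## Appendix

Given $\delta>0$, call a date $t\ge T_1$ **misleading** if $|\hat r_t(a)-r(a)|\ge\delta$ for some $a\subseteq a_t$.

**Lemma 1.** *For each $\delta>0$ there are $C<\infty$ and $q<1$ such that, for every $T_1$ and every strategy that carries $X$ through date $T_1$, the expected number of misleading dates is at most $Cq^{T_1}$.*

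*Proof.* Fix a bundle $a$ and a sign $s\in\{-1,1\}$, and let $Y_t:=s\,[\rho(a,v_t)-r(a)]-\delta$. At $\lambda=0$, the function $\lambda\mapsto E[e^{\lambda Y_0}]$ equals $1$ and has derivative $-\delta$. So we can fix $\lambda>0$ with $q:=E[e^{\lambda Y_0}]<1$. Put

$$I_t:=I(a\subseteq a_t),\qquad M_t:=\exp\Big(\lambda\sum_{\tau=0}^tI_\tau Y_\tau\Big).$$

If $a\subseteq a_t$ and $s\,[\hat r_t(a)-r(a)]\ge\delta$, then $I_tM_t\ge1$. The number of such dates $t\ge T_1$ is therefore at most $\sum_{t\ge T_1}I_tM_t$.

Since $v_t$ is independent of $(I_t,M_{t-1})$, we have $E[I_tM_t]=q\,E[I_tM_{t-1}]$. Since $M_t=M_{t-1}$ when $I_t=0$,

$$E[M_{t-1}]-E[M_t]=E[I_tM_{t-1}]-E[I_tM_t]=\frac{1-q}{q}\,E[I_tM_t].$$

The left side telescopes, and $I_t=1$ for $t<T_1$, so

$$\sum_{t\ge T_1}E[I_tM_t]\le\frac q{1-q}\,E[M_{T_1-1}]=\frac{q}{1-q}\,q^{T_1}.$$

Add these bounds over the finitely many pairs $(a,s)$, and take the largest $q$. □

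**Lemma 2.** *With a regular schedule, the fraction of periods spent on experiments tends to zero almost surely.*

*Proof.* Let $D_m:=L_m$ if revision $m$ is an experiment, and $D_m:=0$ otherwise. Since $\sum_{j\le m}D_j\le T_{m+1}$,

$$\Big(\frac{\sum_{j\le m}D_j}{T_{m+1}}\Big)^2\le\frac{\max_{j\le m}D_j}{T_{m+1}}+2\sum_{i<j\le m}\frac{D_iD_j}{T_{m+1}^2}.\tag{1}$$

Regularity says that $\sum_mP(D_m>\varepsilon T_{m+1})<\infty$ for each $\varepsilon>0$. By the first Borel–Cantelli lemma, $D_m/T_{m+1}\to0$ almost surely. As $T_m\uparrow\infty$, the first term on the right of (1) tends to zero too.

For $i<j$ we have $E[D_iD_j]\le L_iL_j/i^2$ and $L_j/T_{j+1}^2\le1/T_j-1/T_{j+1}$. Telescoping in $j$,

$$E\sum_{i<j}\frac{D_iD_j}{T_{j+1}^2}\le\sum_i\frac{L_i}{i^2\,T_{i+1}}\le\sum_i\frac1{i^2}<\infty .$$

So the series on the left is almost surely finite. It dominates the last sum in (1) term by term, and each term of that sum tends to zero as $m\to\infty$. Hence that sum tends to zero.

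This proves the claim along the revision dates. Between consecutive revision dates the fraction is monotone, so the claim follows. □

From now on, except in the proof of Proposition 4, take $\delta:=\frac13\min_{a\ne b}|r(a)-r(b)|$. Records that are within $\delta$ of their means then rank bundles as $r$ does. In particular, if $T_m$ is not misleading, the subsets of $X_{m-1}=a_{T_m}$ are ranked correctly.

**Proof of Proposition 1.** By Lemma 1, there are almost surely finitely many misleading dates, and with probability at least $1-Cq^{T_1}$ there are none.

(a) If there are none, the first revision selects $a^{\mathcal T}$ and every later revision keeps it. If there are finitely many, every sufficiently late revision selects the truly best subset of the current bundle, which is internally stable.

(b) In the local version, every sufficiently late revision that is not an experiment likewise selects an internally stable bundle. Apply Lemma 2. For the global version the claim follows from (c), because $a^{\mathcal T}$ is internally stable.

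(c) Since $\sum_mp\beta/m=\infty$, the second Borel–Cantelli lemma shows that $X$ is almost surely drawn infinitely often. So $X$ is carried at some date $t_0\ge T_1$ later than every misleading date. At $t_0$, all records are within $\delta$ of their means. They stay so, because the record of $a$ changes only at dates with $a\subseteq a_t$, and no later date is misleading. Every later revision that is not an experiment therefore selects $a^{\mathcal T}$. Apply Lemma 2.

(d) In both cases, every experiment draws a superset of $a^{\mathcal T}$. By induction from $t_0$, the bundle $a^{\mathcal T}$ remains a subset of the current bundle, so the argument for (c) applies to the local version. If $\#X=1$ and $a^{\mathcal T}=X$, the experiments also select $a^{\mathcal T}$, and Lemma 2 is not needed. □

This completes the proof of the main result. The remaining proofs concern its sharpness and the companion results.

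**Proof of Proposition 2.** (a) Choose $\varepsilon$ for which the sum in Definition 3 diverges. By the second Borel–Cantelli lemma, almost surely an experiment draws $b$ at infinitely many $m$ with $L_m>\varepsilon T_{m+1}$. For each such $m$, $f_{T_{m+1}}(b)>\varepsilon$.

(b) Pick $x\in a^{\mathcal T}$, and let $b:=X\setminus\{x\}$, which is non-empty. The set $J:=\{m:T_{2m}\ge\frac32T_m\}$ is infinite. Otherwise $T_{2^k}=O((3/2)^k)$, contradicting $T_m\ge m$.

Let $B_m$ be the event that there is an experiment among revisions $1,\dots,m$, the latest of these draws $b$, and there is no experiment among revisions $m+1,\dots,2m$. Revision 1 is an experiment with probability $p$, so

$$P(B_m)\ge p\beta\prod_{j=m+1}^{2m}\Big(1-\frac1j\Big)=\frac{p\beta}2 .$$

On $B_m$, tool $x$ is not carried for $T_m<t\le T_{2m}$. If also $m\in J$, then $f_{T_{2m}}(a^{\mathcal T})\le\frac23+1/T_{2m}$.

Let $B$ be the event that there are infinitely many experiments and that $B_m$ occurs for infinitely many $m\in J$. The first requirement holds almost surely, so $P(B)\ge\limsup_{m\in J}P(B_m)>0$. Changing finitely many of the independent randomizations does not affect whether $B$ occurs. By Kolmogorov's zero–one law, $P(B)=1$. □

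**Proof of Proposition 3.** Under both rules the bundles are nested, so they are eventually equal to some $a$. By Lemma 1, almost surely $a$ is retained at a revision at which its subsets are ranked correctly.

Regret matching retains $a$ only when all regrets are zero, since $a$ itself has zero regret. Thus $a$ is internally stable.

If the incremental-contribution heuristic retains $a$ at such a revision, then $r(a)\ge r(a\setminus\{x\})$ for all $x\in a$. Because $v\ge0$, the map $\nu(\cdot,v)$ sends unions and intersections to coordinatewise maxima and minima. So $r$ is submodular when $W$ is. For $b\subseteq a$ and $x\in a\setminus b$, it follows that

$$r(b\cup\{x\})-r(b)\ge r(a)-r(a\setminus\{x\})\ge0 .$$

Adding the tools of $a\setminus b$ one at a time gives $r(a)\ge r(b)$. □

*Remark.* At a date that is not misleading, the records of distinct subsets of the current bundle differ by more than $\delta$. Perturbations that vanish uniformly as $T_m\to\infty$ therefore do not reverse these comparisons once $T_m$ is large. So Proposition 3 and the two criteria in Proposition 1(a) also hold for F's augmented heuristics, whose bonus terms are $O(T_m^{-1/2})$. For the same reason, it is immaterial that F normalizes incremental contributions by $T_m$ rather than $T_m+1$.

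**Proof of Proposition 4.** Under each $\mu$, $v_t$ is independent of $a_t$. The proposed limit is therefore an upper bound on $w_\alpha^*(\pi)$.

For the lower bound, fix $\delta>0$ and $T_1$. Carry $X$ through date $T_1$, and then keep a maximizer of $\hat r_{T_1}$ forever. Lemma 1 did not use the absence of ties, so it applies to each of the finitely many $\mu$ in the support of $\pi$. Under each of them, the kept bundle is within $2\delta$ of optimal, except on an event whose probability vanishes as $T_1\to\infty$. Rewards are bounded. Let $\alpha\uparrow1$, then $T_1\to\infty$, and finally $\delta\downarrow0$. □
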